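# The Communication Cost of Budget Balance in Trading Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much the firms in a trading network must disclose for a mechanism to be dominant-strategy incentive compatible (DSIC), efficient, weakly budget balanced (WBB), and individually rational (IR), given that such a mechanism exists. For every fixed $n\ge3$, we construct fully substitutable networks with $n$ firms, $O(\log N)$ trades, and independent types, where the four properties are achievable *ex post* and the operator can keep almost all of the expected welfare. Yet if each firm sends at most $N/5$ bits and payments are at most $2^{N/5}$ in size, every DSIC, efficient, *interim* IR mechanism has an expected deficit of at least $n-1-o(1)$ times the expected welfare. A mechanism with $O(\log N)$ bits does equally well. Under a correlated prior, exponential communication can be necessary even when a Groves mechanism is *ex ante* WBB and *interim* IR. In contrast, when a Groves mechanism has the four properties *ex post*, the deterministic communication needed is at most quadratic in that of computing an efficient allocation and its values, for a bounded number of firms and welfare levels. The exponent two is optimal.

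## 1 Introduction

Osogami, Wasserkrug, and Shamash (2022) design mechanisms for trading networks that satisfy DSIC, Efficiency, WBB, and IR. They show that the four properties can be incompatible *ex post*, and they search by linear programming for a Groves mechanism that is *ex ante* WBB and *interim* IR. Since a valuation has exponentially many entries, they also propose *variable reduction*, in which a player's pivot rule sees only two entries of each other valuation. In their experiments with a single trade and a known prior, this never destroys feasibility.

We study how far this idea can go. We allow any features of the valuations, chosen adaptively and with knowledge of the prior, and count the bits disclosed. Once an efficient allocation and the players' values for it are known, DSIC, Efficiency, and IR need no further information. The question is what WBB adds.

**Contributions.** Our main result (Theorem 1) is that WBB can raise the communication exponentially, to a constant fraction of full revelation, even when the four properties are achievable *ex post*. Below that level, the budget cannot be improved asymptotically over the zero pivot rule. This bound concerns exactly efficient mechanisms. Theorem 2 shows that variable reduction can fail when the linear program is feasible. It uses a correlated prior and also covers inefficient and Bayesian incentive compatible mechanisms. Both theorems hold for every fixed $n\ge3$ and for randomized mechanisms, under a bound on payments that is doubly exponential in the number of trades.

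We then show where such examples cannot exist. Let $c$ be the communication for an efficient allocation and its values. If a Groves mechanism has the four properties *ex post*, the worst-case deterministic cost is $\Theta(c^2)$ for a bounded number of players and welfare levels (Theorems 3 and 4). If any mechanism with the given allocation rule has them *ex post*, then relaxing DSIC by an $\varepsilon$ fraction of the largest welfare makes the cost polynomial in $n$, $c$, and $1/\varepsilon$ (Theorem 5). These upper bounds count bits and not running time.

**Related Work.** Fadel and Segal (2009) introduce the communication cost of incentives and observe that it is low for efficient rules. Dobzinski and Ron (2021) and Rubinstein et al. (2021) show that it can be exponential in general. The former is the closest work, and we borrow its idea of hiding a hard function along many incentive constraints. In those examples, all incentive compatible payments are expensive. For an efficient rule, this can happen only if the values themselves are expensive to announce. In our networks, values are short and cheap truthful payments exist, so the difficulty comes from the budget. The lower bounds of Dobzinski, Ron, and Vondrák (2022) and Qiu (2026) for gross substitutes require dominance in the extensive form, which we do not impose.

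Kinoshita, Osogami, and Miyaguchi (2024) minimize the budget by shortest paths over the whole type space, and our budget balanced mechanism in Theorem 1 uses their idea. Yenmez (2026) characterizes self-financing buyer–seller networks. Theorem 2 combines surplus extraction in the manner of Crémer and McLean (1988) with the virtual cost argument of Myerson and Satterthwaite (1983) and Mailath and Postlewaite (1990).

Our upper bounds follow the spirit of Aho, Ullman, and Yannakakis (1983), who turn certificates into protocols. Dobzinski and Ron use that principle when payments are unique, with a cost polynomial in the number of allocations. Our protocols have no such dependence. They use multiplicative weights to obtain a distribution that a family of tests cannot tell from a valid one, an idea familiar from dense model theorems (Reingold et al., 2008).

## 2 Trading Networks

A trading network has $n$ players and a set $\Omega$ of trades, each with a seller and a buyer. Player $i$ has a type $v_i:2^\Omega\to\mathbb R$ from a finite set $\mathcal V_i$. It depends only on the trades of $i$, and $v_i(\emptyset)=0$. Let $W(v)=\max_\Phi\sum_iv_i(\Phi)\ge0$.

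A mechanism chooses trades $\phi(v)$ and payments $\tau_i(v)$ to an independent party (IP). Payments between players may be ignored (Osogami et al., 2022, Theorem 1). The utilities are $u_i=v_i(\phi(v))-\tau_i(v)$ and $u_{\rm IP}=\sum_i\tau_i(v)$. We use the following properties.

- *Efficiency*: $\phi(v)$ attains $W(v)$.
- *$\varepsilon$-DSIC*: at no profile can a player gain more than $\varepsilon$ by misreporting. DSIC is the case $\varepsilon=0$. *BNIC* asks only that no type gain in conditional expectation when the others are truthful.
- *WBB*: $u_{\rm IP}\ge0$ at every profile (*ex post*) or in expectation (*ex ante*).
- *IR*: $u_i\ge0$ at every profile (*ex post*) or in expectation given $v_i$ (*interim*).

The Groves mechanism with pivot rule $h$ is efficient and sets $u_i=W(v)-h_i(v_{-i})$. It is DSIC. It is *ex post* IR and WBB exactly when
$$h_i(v_{-i})\le W(v)\quad\text{and}\quad\sum_ih_i(v_{-i})\ge(n-1)W(v)\qquad\text{for all }i,v.\tag{1}$$

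A type is *fully substitutable* if it satisfies gross substitutes as a function of the objects the player ends up holding, that is, the purchases it makes and the sales it does not make (Hatfield et al., 2019). Additive functions, submodular functions of two objects, and positive multiples of matroid rank functions satisfy gross substitutes, as do their sums over disjoint ground sets (Murota, 2003). We also use sparse paving matroids (see Knuth, 1974): if $\mathcal C$ is a family of proper $\rho$-element subsets whose pairwise symmetric differences have size at least four, then $\min(|X|,\rho)-I\{X\in\mathcal C\}$ is a matroid rank function.

## 3 Introducing Communication

A *protocol* is a binary tree. At each internal node, a specified player publicly writes a bit that depends on its type, and each leaf gives an output. The profiles reaching a leaf $r$ form a product set $r^1\times\dots\times r^n$, and we call $r^j$ its $j$-th *side*. Incentive properties always refer to the direct mechanism that the protocol computes.

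**Definition 1.** A mechanism is *$b$-bounded* if it is computed by a distribution over protocols in which every player writes at most $b$ bits and every payment has absolute value at most $2^b$. Efficiency, when required, must hold surely. The other properties need hold only in expectation over the choice of protocol.

Some bound on payments is needed. Otherwise, the mechanism could guess the profile, have each player confirm with one bit, and scale up the payments when the guess is right.

We use the standard discrepancy bound for the inner product (see Kushilevitz and Nisan, 1997).

**Lemma 1.** *Let $\mathbb F$ be a field of characteristic two with a nontrivial additive character $\chi:\mathbb F\to\{\pm1\}$. Let $x,y$ be independent and uniform in $\mathbb F^l$, where $|\mathbb F|^l=2^N$. If $\psi(x,y)$ is constant on each part of a partition into at most $2^{2b}$ product sets, then*
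$$|\mathbb E[\chi(\langle x,y\rangle)\psi(x,y)]|\le2^{b-N/2}\max|\psi|.$$

*Proof.* The matrix $\chi(\langle x,y\rangle)$ has orthogonal rows and hence norm $2^{N/2}$. A product set of probability $\mu$ therefore contributes at most $2^{-N/2}\sqrt\mu\max|\psi|$. Sum over the parts by the Cauchy–Schwarz inequality. ∎

If $x$ and $y$ are held by two players who write at most $b$ bits each, and all other inputs are fixed, the leaves of a protocol give such a partition.

## 4 Impossibility

In Sections 4 and 5, we fix $n\ge3$, set $m=2^p$, $N=pm$, and $\eta=N^{-4}$, and let $p\to\infty$.

**Theorem 1.** *There is a fully substitutable network with $n$ players, $O(\log N)$ trades, and an independent prior of full support with $\mathbb E[W]=1+o(1)$, such that the following hold.*

1. *A deterministic $(2N+O(\log N))$-bounded mechanism satisfies DSIC, Efficiency, ex post WBB, and ex post IR, with $\mathbb E[u_{\rm IP}]=1+o(1)$.*
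2. *Every $N/5$-bounded mechanism satisfying $N^{-3}$-DSIC, Efficiency, and interim IR has $\mathbb E[u_{\rm IP}]\le-(n-1)+o(1)$.*
3. *The Groves mechanism with $h\equiv0$ is $O(\log N)$-bounded and ex post IR, with $\mathbb E[u_{\rm IP}]=-(n-1)+o(1)$.*

This gap is asymptotically the largest possible. Under *interim* IR, IP never expects more than $\mathbb E[W]$, and under $h\equiv0$ it loses exactly $(n-1)W$.

Intuitively, information rents accumulate along chains of types that can imitate one another. In our network, either every even link or every odd link of the chain is broken, so the necessary rents are tiny. Finding out which case holds requires computing an inner product, and a mechanism that cannot do so must pay for every link.

### 4.1 The Network

**A layered graph.** There are *checkpoints* $z_1,\dots,z_m$, each forming its own layer, with $2N$ layers between consecutive checkpoints. Number all layers consecutively, and let $\sigma(e)\in\{0,1\}$ be the parity of the layer of node $e$.

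For $g<m$ and $1\le l\le N$, the $(2l-1)$-th layer after $z_g$ has nodes $(s,a)\in\{0,1\}^2$, and the $2l$-th has nodes $(s,a,a')\in\{0,1\}^3$. Arcs join consecutive layers as follows, for all values of the bits:
$$z_g\to(0,a),\qquad(s,a)\to(s,a,a'),\qquad(s,a,a')\to(s\oplus aa',a'').$$
In the last of these layers, $(s,a,a')\to z_{g+1}$ is an arc exactly when $s\oplus aa'\equiv g\pmod2$.

Given strings $x^0,x^1\in\{0,1\}^N$, a node $e$ in the $l$-th pair of layers is *open* if its last coordinate equals the $l$-th bit of $x^{\sigma(e)}$. Checkpoints are always open. A path is open if all its nodes, except possibly the last, are open. The coordinate $s$ accumulates the inner product, so
$$\text{an open path from }z_g\text{ to }z_{g+1}\text{ exists}\iff\langle x^0,x^1\rangle\equiv g\pmod2.\tag{2}$$

Let $\theta(e)=1-g/m$, where $z_g$ is the last checkpoint at or before the layer of $e$. By (2), no open path contains three checkpoints. Hence $\theta$ falls by at most $2/m$ along any open path.

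**Addresses.** Give the layers distinct $k$-element subsets of a $2k$-element set, where $k=O(\log N)$. Give the nodes within each layer distinct elements of a separate 8-element set. The *address* $A(e)$ consists of two copies of the subset of its layer and two copies of its own element. Let $\Gamma$ consist of two copies of all $2k+8$ elements and one further element $f$. The sets $A(e)\cup\{f\}$ have size $\rho=2k+3$, and any two have a symmetric difference of size at least four.

**Types and trades.** Player indices are taken modulo $n$. Each player $i$ has a copy of the graph, governed by strings $x^{i,0}$ and $x^{i,1}$. The first is held by player $i-1$ and the second by player $i+1$. The type of player $i$ consists of a node $e_i$ of its own graph and the two strings it holds. Write $\theta_i=\theta(e_i)$ and $\Theta=\sum_i\theta_i$. Valuations are sums over the following groups of trades.

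- *The line.* For each $i<n$, there is a trade from $i$ to $i+1$. Player $i$ gets $1/n-\theta_i$ if all of its line trades are conducted, $0$ if none is, and $-3$ otherwise.
- *The bundles.* For $\sigma\in\{0,1\}$, player $i$ can sell a copy $\Gamma_{i,\sigma}$ of $\Gamma$ to the holder of $x^{i,\sigma}$. The buyer values $X\subseteq\Gamma_{i,\sigma}$ at
$$\eta\big(\min(|X|,\rho)-I\{X=A(e)\cup\{f\}\text{ for an open }e\text{ with }\sigma(e)=\sigma\}\big).$$
The seller has additive costs. In $\Gamma_{i,\sigma(e_i)}$, the trades of $A(e_i)$ cost $0$ and $f$ costs $\eta/2$. In the other bundle, a trade costs $2\eta$ if it belongs to $A(e)$ for some arc $e\to e_i$. All remaining trades cost $3$.
- *One extra trade* from player 1 to player 2 always has value $0$ to the seller and $2n/m$ to the buyer.

For an intermediate player, the line gives a function of two objects that equals $-3$ on the empty and full sets and exceeds $-1$ on the singletons. It is submodular, so all types are fully substitutable by the facts in Section 2.

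Under the prior, the strings are uniform, and each $e_i$ is set to $z_m$ with probability $1-1/N$ and drawn uniformly otherwise. All of these choices are independent.

**Lemma 2.** *An efficient allocation conducts the extra trade. It conducts all of the line if $\Theta<1$, none of it if $\Theta>1$, and all or none if $\Theta=1$. From its bundles, player $i$ sells only $A(e_i)\subseteq\Gamma_{i,\sigma(e_i)}$, together with $f$ if $e_i$ is not open.*

*Let $\Phi$ be efficient when $e_i=e$, and let $\Delta(e,e')$ be the change in $v_i(\Phi)$ when $e$ is replaced by $e'\ne e$. If $e$ is open and $e\to e'$ is an arc, then*
$$\Delta(e,e')=(\theta(e)-\theta(e'))\,I\{\text{the line is conducted}\}-2\eta(\rho-1).\tag{3}$$
*Otherwise, $\Delta(e,e')\le-1$.*

*Proof.* The groups of trades can be optimized separately. The whole line yields $1-\Theta$, and a nonempty proper part yields at most $1-3<0$. In a bundle, marginal values are at most $\eta$, so only trades of $A(e_i)\cup\{f\}$ in $\Gamma_{i,\sigma(e_i)}$ can be conducted. The best proper subset of this set is $A(e_i)$. Adding $f$ changes the total value by $-\eta/2$ if $e_i$ is open and by $\eta/2$ otherwise. This proves the first part, and (3) follows from the costs.

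In the remaining cases, $\Phi$ contains a trade that costs $e'$ three.

- If $\sigma(e)=\sigma(e')$, take a trade in $A(e)\setminus A(e')$.
- If the parities differ and $e$ is not open, take $f$.
- If the parities differ and $e\to e'$ is not an arc, the predecessors of $e'$ do not cover $A(e)$. Indeed, they all lie in one layer, so either the layer subset or the own element of $e$ is not covered.

Hence $\Delta(e,e')\le1+\eta/2-3\le-1$. ∎

### 4.2 Proof of Theorem 1

By Lemma 2, $W=(1-\Theta)^+ +o(1)$ uniformly. Since $\Theta=0$ with probability at least $1-n/N$, we have $\mathbb E[W]=1+o(1)$.

*Part 1.* The players reveal their types, and the line is conducted if and only if $\Theta<1$. Let $U_i(e)$ be the largest sum of $\Delta$ along an open path ending at $e$, where the one-node path is allowed. By (3), $0\le U_i(e)\le2/m$. Neither $\Delta$ nor $U_i$ depends on the strings held by $i$. Let $Z_i\ge0$ be the total value, to buyer and seller, of the trades conducted in the two bundles that $i$ buys. Set the payments so that $u_i=U_i(e_i)+Z_i$. Then *ex post* IR holds, and
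$$u_{\rm IP}=(1-\Theta)^+ +\frac{2n}{m}-\sum_iU_i(e_i)\ge(1-\Theta)^+ .$$
This gives *ex post* WBB and the claimed expectation.

Suppose that player $i$ has node $e'$ and reports a node $e$ and arbitrary strings. Its utility is $U_i(e)+\Delta(e,e')$, with $\Delta(e,e)=0$, plus the true total value of the trades conducted in the bundles it buys. The last term is maximized by reporting the true strings. If $e$ is open and $e\to e'$ is an arc, then $U_i(e)+\Delta(e,e')\le U_i(e')$ by definition. For any other $e\ne e'$, it is at most $2/m-1\le0$. Thus the mechanism is DSIC.

*Part 2.* Fix $i$. Let $\bar u(e)$ be the utility of a truthful player $i$ with node $e$, averaged over the choice of protocol. It is a function of the strings and the other players' nodes. Define
$$D_g=\bar u(z_{g+1})-\bar u(z_g),\qquad\chi_g=(-1)^{\langle x^{i,0},x^{i,1}\rangle+g},$$
and let $J$ indicate that all other players have node $z_m$. When $J=1$, the line is conducted whatever $e_i$ is.

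If $\chi_g=1$, we add the incentive constraints along the open path in (2). By (3),
$$D_g\ge J/m-(2N+1)(2\eta\rho+N^{-3})=J/m-O(N^{-2}).$$
Since $J$ is independent of the strings and $|\mathbb E[\chi_g]|=2^{-N}$, we obtain, uniformly in $g$,
$$\mathbb E[(1+\chi_g)D_g]\ge(1-o(1))/m.$$

Now fix the protocol and all inputs other than $x^{i,0}$ and $x^{i,1}$. These strings are held by two distinct players other than $i$. The utility of $i$ at a given node is thus determined by the leaf and has size $O(2^{N/5})$. Applying Lemma 1 at $z_g$ and at $z_{g+1}$, and averaging, gives $|\mathbb E[\chi_gD_g]|=O(2^{-N/10})$. Therefore $\mathbb E[D_g]\ge(1-o(1))/m$.

By *interim* IR and independence, $\mathbb E[\bar u(e)]\ge0$ for every $e$. Summing over $g$ yields $\mathbb E[\bar u(z_m)]\ge1-o(1)$, and hence $\mathbb E[u_i]\ge1-o(1)$. This holds for each player, and $u_{\rm IP}=W-\sum_iu_i$.

*Part 3.* Each player announces its node, and the relevant neighbor announces whether it is open. By Lemma 2, this determines an efficient allocation and every player's value for it. These values determine the payments for $h\equiv0$, under which $u_i=W\ge0$ and $u_{\rm IP}=-(n-1)W$. ∎

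## 5 Limits of Variable Reduction

We next consider networks where a Groves mechanism is *ex ante* WBB and *interim* IR, so that the linear program of Osogami et al. is feasible.

**Theorem 2.** *There is a fully substitutable network with $n$ players, $O(\log N)$ trades, and a correlated prior $q$, such that the following hold.*

1. *A Groves mechanism with $0\le h_i\le1$ is interim IR and has $\mathbb E[u_{\rm IP}]=\mathbb E[W]$.*
2. *Every $N/5$-bounded mechanism satisfying BNIC, interim IR, and ex ante WBB has expected welfare at most $\big(2(2/3)^n+o(1)\big)\mathbb E[W]$.*

*Proof.* Modify the network of Section 4 by deleting the extra trade and letting every bundle trade cost its seller $3$. A type now consists of a cost $\theta_i\in\{0,1/m,\dots,1-1/m\}$ and two strings. Then $W=(1-\Theta)^+$. Identify the costs with the field $\mathbb F$ of $m$ elements and the strings with $\mathbb F^m$. Under $q$, the strings are independent and uniform, and $\theta_i=\langle x^{i,0},x^{i,1}\rangle$.

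For Part 1, let $h_i$ be $(1-\Theta)^+$ with $\theta_i$ computed from the strings of the neighbors of $i$. On the support of $q$, every player has utility zero.

For Part 2, let $q^\circ$ make all costs and strings independent and uniform. The density of $q$ with respect to $q^\circ$ is
$$\prod_i\sum_\chi\chi\big(\theta_i+\langle x^{i,0},x^{i,1}\rangle\big),$$
where $\chi$ ranges over the additive characters of $\mathbb F$. Let $\psi=O(2^{N/5})$ be a function of the costs and the leaf of a protocol in which each player writes at most $N/5$ bits. Expand the product. In each term other than the constant one, apply Lemma 1 to a pair of strings whose character is nontrivial. This gives
$$|\mathbb E_q[\psi]-\mathbb E_{q^\circ}[\psi]|=O(m^n2^{-N/10}).\tag{4}$$

Dropping the value of the bundles that $i$ buys changes $v_i$ by at most $2\eta\rho$. What remains has the form $a_i(\Phi)-\theta_iy_i(\Phi)$, where $a_i$ does not depend on the type and $y_i$ indicates that all line trades of $i$ are conducted. Considering the empty, full, and partial line shows that, for all $\Phi$ and $\lambda\ge0$,
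$$\sum_i(a_i-\lambda\theta_iy_i)\le(1-\lambda\Theta)^+.\tag{5}$$

Let $U_i(t)$ and $Y_i(t)$ be the expectations of $a_i-\theta_iy_i-\tau_i$ and $y_i$ under $q^\circ$, given $\theta_i=t$. Consider the deviation that raises the reported cost from $t$ to $t+1/m$ and keeps the strings. Its outcome is computed with the same communication. Average its BNIC constraint, and the IR constraint of the highest cost, over the strings of $i$, and apply (4). We get
$$U_i(t)\ge U_i(t+\tfrac1m)+\tfrac1mY_i(t+\tfrac1m)-\zeta,\qquad U_i(1-\tfrac1m)\ge-\zeta,$$
where $\zeta=O(m\eta\rho+m^{n+1}2^{-N/10})=o(1/m)$. Hence $U_i(t)\ge\frac1m\sum_{t'>t}Y_i(t')-o(1)$. Averaging over $t$ shows that the mean of $U_i$ is at least $\mathbb E_{q^\circ}[\theta_iy_i]-o(1)$. Equivalently,
$$\mathbb E_{q^\circ}[\tau_i]\le\mathbb E_{q^\circ}[a_i-2\theta_iy_i]+o(1).$$

By WBB, adding $\mathbb E_q[\sum_i\tau_i]$ to the expected welfare does not decrease it. By (4) and (5), the expected welfare is therefore at most
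$$\mathbb E_{q^\circ}\Big[\sum_i(2a_i-3\theta_iy_i)\Big]+o(1)\le2\,\mathbb E_{q^\circ}\big[(1-\tfrac32\Theta)^+\big]+o(1).$$
For $\lambda\ge1$, integration over a simplex gives $\mathbb E_{q^\circ}[(1-\lambda\Theta)^+]\to\lambda^{-n}/(n+1)!$. By (4), we also have $\mathbb E_q[W]\to1/(n+1)!$. ∎

The features of Osogami et al. are the values of the players $j\ne i$ at the allocations that are best for them, with and without the trades of $i$. In this network, with lexicographic tie-breaking, they depend only on the costs. Every entry of a valuation takes $O(\log N)$ bits. Thus variable reduction fails, under the payment bound, even if $o(N/\log N)$ adaptively chosen entries are added.

## 6 Computing Mechanisms

We now allow any network. Fix a deterministic protocol $\Pi$ that writes at most $c\ge1$ bits in total and outputs an efficient allocation $\phi(v)$ and all values $v_i(\phi(v))$. "Leaf" will mean a reachable leaf of $\Pi$. Write $\phi(r)$ and $w_i(r)$ for the outputs at leaf $r$, and $W(r)=\sum_iw_i(r)$.

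The difficulty is that the $n$ pivot values must meet one budget constraint, although each must be computed without hearing from the player concerned.

### 6.1 Plausible Distributions

Let $S$ be a finite set. Each of $n-1$ players $j$ privately knows a set $X_j\subseteq S$ and has a public family of at most $2^\kappa$ *tests* $\beta:S\to\{0,1\}$. Write $L(\beta)$ for the mean of $\beta$ under a distribution $L$.

**Definition 2.** A distribution $L$ on $S$ is *$\alpha$-plausible* if each of these players $j$ has a distribution $M_j$ on $X_j$ with $L(\beta)-M_j(\beta)\le\alpha$ for all of its tests.

**Lemma 3.** *For $\alpha\ge0$ and $0<\gamma\le1$, a deterministic protocol among these players, with $O(n(n+\kappa)\gamma^{-2}\log(|S|+2))$ bits, accepts if an $\alpha$-plausible distribution exists and rejects if no $(\alpha+\gamma)$-plausible distribution exists.*

*Proof.* Reject if some $X_j$ is empty. Otherwise, start with a public $L$ uniform on $S$ and private $M_j$ uniform on $X_j$. In each round, every player says whether it has a test with $L(\beta)-M_j(\beta)>\alpha+\gamma$. If nobody does, accept, since $L$ is $(\alpha+\gamma)$-plausible. Otherwise, the first such player $j$ names its test. Then $L$ is multiplied by $e^{-\gamma\beta}$, $M_j$ is multiplied by $e^{\gamma\beta}$, and both are normalized. Reject after more than $2n\gamma^{-2}\ln|S|$ updates.

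Suppose that $L^*$ is $\alpha$-plausible with witnesses $M_j^*$. The sum of relative entropies
$$\mathrm{KL}(L^*\|L)+\sum_j\mathrm{KL}(M_j^*\|M_j)$$
is nonnegative and initially at most $n\ln|S|$. By Hoeffding's lemma, an update changes it by at most
$$\gamma\big(L^*(\beta)-L(\beta)\big)+\gamma\big(M_j(\beta)-M_j^*(\beta)\big)+\gamma^2/4<-3\gamma^2/4.$$
The protocol therefore accepts before exceeding the limit. ∎

We apply this lemma as follows. Fix an integer $\Lambda\ge1$, and let $S$ consist of sequences of leaves of a common length $\ell\le\Lambda$. A sequence *fits* $v_j$ if $v_j$ lies in the $j$-th side of each of its leaves. Let $X_j$ be the set of sequences in $S$ that fit $v_j$. A test of player $j$ is specified by a list of at most $n\Lambda-\ell$ leaves. It equals one on a sequence if the $j$-th sides of all leaves in the list and the sequence have empty intersection. Thus $\kappa=O(n\Lambda c)$.

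**Lemma 4.** *Let $v$ reach the leaf $r$. Suppose that, for each $i$, such a set $S_i$ carries an $n^{-2}$-plausible distribution for the players other than $i$. Then there are a profile $v'\in r$ and sequences $s_i\in S_i$ such that $s_i$ fits $v'_j$ whenever $j\ne i$.*

*Proof.* Let $L_i$ be the plausible distributions and $M_{ij}$ their witnesses. Draw $s_i\sim L_i$ independently. Let $E_j$ be the event that $r^j$ and the $j$-th sides of all leaves of the sequences $s_i$, $i\ne j$, have empty intersection.

With the other sequences fixed, $E_j$ is a test of player $j$ on $s_i$, since it involves at most $1+(n-2)\Lambda\le n\Lambda-\Lambda$ other leaves. Replace $L_i$ by $M_{ij}$ for one $i\ne j$ at a time. Each replacement lowers the probability of $E_j$ by at most $n^{-2}$. At the end the probability is zero, because every side contains $v_j$. Hence $\sum_j\Pr[E_j]\le n(n-1)/n^2<1$. Take an outcome in which no $E_j$ occurs, and choose each $v'_j$ from the corresponding intersection. ∎

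### 6.2 Groves Mechanisms

**Theorem 3.** *Suppose that $W$ takes at most $K$ values and some Groves mechanism is ex post WBB and ex post IR. Then such a Groves mechanism can be computed deterministically with $O(n^7c^2\log 2K)$ bits.*

*Proof.* Run $\Pi$, and let $t_1<t_2<\cdots$ be the values of $W$. For a player $i$ and a value $t$, the other players can run Lemma 3 on $S=\{r:W(r)\le t\}$, with $\Lambda=\ell=1$, $\alpha=0$, and $\gamma=n^{-2}$. If $t\ge W(v)$, they accept, because the point mass on the true leaf is $0$-plausible. In particular, they accept the largest value.

By binary search, they find an accepted value $t_a$ such that either $a=1$ or $t_{a-1}$ is rejected. This does not require acceptance to be monotone. Let $h_i(v_{-i})=t_a$, which does not depend on $v_i$. Since a rejected value is smaller than $W(v)$, we have $h_i(v_{-i})\le W(v)$.

Let $h^\circ$ satisfy (1). Lemma 4 gives a profile $v'$ with $W(v')=W(v)$ and leaves $s_i$ with $W(s_i)\le h_i(v_{-i})$. Any type in the $i$-th side of $s_i$, together with $v'_{-i}$, reaches $s_i$. Hence $h_i^\circ(v'_{-i})\le W(s_i)$, and
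$$\sum_ih_i(v_{-i})\ge\sum_ih_i^\circ(v'_{-i})\ge(n-1)W(v')=(n-1)W(v).$$
Thus $h$ satisfies (1). There are $O(n\log2K)$ runs of Lemma 3, each with $O(n^6c^2)$ bits. ∎

The exponent of $c$ cannot be reduced, even by leaving the Groves class.

**Theorem 4.** *For every large $k$, there is a three-player network (not required to be fully substitutable) that meets the hypotheses of Theorem 3 with $c=O(k)$ and $K=41$, where every deterministic mechanism with the four properties ex post needs $\Omega(k^2)$ bits.*

*Proof.* Let $x,y$ range over the $k$-element subsets of a $2^k$-element set. Their disjointness matrix has full rank, so deciding disjointness deterministically takes at least $\log_2\binom{2^k}{k}=\Omega(k^2)$ bits (Razborov, 1990; Kushilevitz and Nisan, 1997, Example 2.12).

As in those sources, we cover the pairs by product sets $R=P_R\times Q_R$. The intersecting pairs are covered by $2^k$ *negative* sets, one for each common element. The disjoint pairs are covered by $2k^24^k$ *positive* sets of the form $\{x\subseteq T\}\times\{y\cap T=\emptyset\}$. These exist because a random $T$ covers a given disjoint pair with probability $4^{-k}$, and there are at most $2^{2k^2}$ pairs.

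*The network.* Player 3 can sell $O(k)$ trades to each of players $j=1,2$. Among them, choose distinct nonempty sets $\Phi_R^j$, one for each $R$. There is one more trade $\omega_0$ from player 3 to player 1. Let $\lambda,\mu,\nu$ range over $\{0,\frac1{20},\dots,1\}$.

- Player 1 has a type $(x,\lambda)$. Let $a_R=\lambda I\{x\in P_R\}$. It values $\Phi_R^1$ at $a_R$ for positive $R$ and at $1-a_R$ for negative $R$. Every other set of its trades has value zero.
- Player 2 has a type $(y,\mu)$, defined in the same way with $b_R=\mu I\{y\in Q_R\}$.
- Player 3 has a *base* valuation that equals $2$ on $\{\omega_0\}$, $1$ on each of $\Phi_R^1$ and $\Phi_R^2$ for negative $R$, and zero elsewhere. Its type $(R,\nu)$ adds $\nu$ to the value of $\Phi_R^1\cup\Phi_R^2$ if $R$ is positive. If $R$ is negative, it subtracts $\nu$ from the value of every nonempty set other than $\Phi_R^1$ and $\Phi_R^2$.

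Under the base valuation, no allocation has total value above $2$. Hence
$$W=\begin{cases}2+(\nu+a_R+b_R-2)^+&\text{if }R\text{ is positive},\\2-\min(\nu,a_R,b_R)&\text{if }R\text{ is negative}.\end{cases}$$
Announcing $R,\nu,a_R,b_R$ determines an efficient allocation and its values, so $c=O(k)$. Also, $W$ is a multiple of $1/20$ in $[1,3]$.

*Feasibility.* Let $h_i=\min_{v_i}W\ge1$. We check the second condition of (1). If $R$ is positive, then $h_1,h_2\ge2$, which suffices when $W=2$. If moreover $W>2$, then $a_R,b_R>0$, so $x$ and $y$ are disjoint. No negative set then contains $(x,y)$, so $h_3=2$ and $\sum_ih_i\ge6\ge2W$. If $R$ is negative, then $h_1\ge2-\min(\nu,b_R)$ and $h_2\ge2-\min(\nu,a_R)$. One of these bounds equals $W$, so $\sum_ih_i\ge W+2\ge2W$.

*Lower bound.* Take any mechanism with the four properties, and let $H_i=W-u_i$. Then $H_i\le W$ and $\sum_iH_i\ge2W$.

Each type space is a union of sequences $v^0+td/20$, $t=0,\dots,20$, with a common start $v^0$ and with $|d(\Phi)|\le1$. Fix the other players, and let $\Phi_t$ be the allocation at step $t$. By DSIC and Efficiency, the increments of both $u_i$ and $W$ from $t$ to $t+1$ lie in $[d(\Phi_t)/20,\ d(\Phi_{t+1})/20]$. Telescoping shows that $H_i$ varies by at most $1/10$ along a sequence, and thus by at most $1/5$ over $\mathcal V_i$.

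Let $\lambda=\mu=1$. If $x$ and $y$ intersect, some type of player 3 gives $W=1$, so $H_3\le6/5$ at the base valuation. If they are disjoint, some type of player 3 gives $W=3$. At that profile $H_1,H_2\le11/5$, because either player alone can lower $W$ to $2$. Hence $H_3\ge8/5$ there, and $H_3\ge7/5$ at the base valuation. With player 3 fixed at the base valuation, $W=2$, so the outcome determines $H_3$ and decides disjointness. ∎

### 6.3 General Mechanisms

Theorem 1 tolerates only an exponentially small violation of DSIC. This is unavoidable.

**Theorem 5.** *Suppose that $W\le1$ and some mechanism with the allocation rule of $\Pi$ has the four properties ex post. For every $0<\varepsilon\le1$, a mechanism satisfying $2\varepsilon$-DSIC, Efficiency, ex post WBB, and ex post IR can be computed deterministically with $\mathrm{poly}(n,c,1/\varepsilon)$ bits.*

*Proof.* Let $\Lambda=\lfloor1/\varepsilon\rfloor+1$ and $\gamma=1/(n^2(\Lambda+1))$. For leaves $r,r'$, let
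$$G_i(r,r')=\max_{v_i\in(r')^i}v_i(\phi(r))-w_i(r).$$
Let $S_i(\ell,t;r)$ be the set of sequences $(r_1,\dots,r_\ell)$ with $\sum_{a=1}^{\ell}G_i(r_a,r_{a+1})\ge t$, where $r_{\ell+1}=r$.

Run $\Pi$ to obtain the leaf $r$. For every $i$, every $\ell\in\{0,\dots,\Lambda\}$, and every threshold $t\in\{0,\varepsilon,\dots,\Lambda\varepsilon\}$, the players other than $i$ run Lemma 3 on $S_i(\ell,t;r)$ with $\alpha=\ell\gamma$. Set the payments so that
$$u_i(v)=\max\{t-\ell\varepsilon:(\ell,t)\text{ is accepted for }i\}.$$
The communication is polynomial. The pair $(0,0)$ is always accepted, which gives IR.

*WBB.* Choose any accepted pair $(\ell_i,t_i)$ for each $i$, and take $v'$ and $s_i$ from Lemma 4. Let $u^\circ$ denote the utilities in the assumed mechanism. With $v'_{-i}$ fixed, $u_i^\circ$ is constant on the $i$-th side of $r$ and of each leaf of $s_i$. Indeed, the allocation and its value are constant there, and so is the payment by DSIC. Again by DSIC, this constant increases by at least $G_i(r_a,r_{a+1})$ from one leaf to the next. By IR it starts nonnegative, so $u_i^\circ(v')\ge t_i$. Therefore
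$$\sum_it_i\le\sum_iu_i^\circ(v')\le W(v')=W(v)\le1.$$
This proves WBB. It also shows that every accepted threshold is at most $1<\Lambda\varepsilon$.

*Incentives.* Fix $v_{-i}$. Suppose that the true type of $i$ leads to $r'$ and its report leads to $r$. Let $(\ell,t)$ attain the maximum at $r$. Since $\ell\varepsilon\le t\le1$, we have $\ell<\Lambda$. The report yields utility at most $t+G-\ell\varepsilon$, where $G=G_i(r,r')$. If $t+G<0$, there is nothing to prove.

Otherwise, let $t'$ be the largest threshold not exceeding $t+G$. The set $S_i(\ell,t;r)$ carries an $(\ell+1)\gamma$-plausible distribution. Appending $r$ maps this set into $S_i(\ell+1,t';r')$. This preserves plausibility, because $r$ fits every $v_j$ with $j\ne i$, and a test on the longer sequence is a test on the shorter one with $r$ added to its list. Hence $(\ell+1,t')$ is accepted at $r'$. In particular, $t'$ is not the top threshold, so $t'>t+G-\varepsilon$. Truthful reporting thus yields more than $t+G-\ell\varepsilon-2\varepsilon$. ∎

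After the values are halved, the network of Theorem 1 meets these hypotheses with $c=O(\log N)$. It shows that, among mechanisms with bounded payments, the dependence on $\varepsilon$ cannot be better than $\varepsilon^{-1/3+o(1)}$.

## 7 Conclusion

The information needed for budget balance depends on the sense in which it is achievable. When a Groves mechanism achieves it *ex post*, polynomially many adaptively chosen bits, measured against the allocation protocol, always suffice. When it requires payments outside the Groves class, or the Bayesian relaxation under a correlated prior, no choice of few features works in general with bounded payments, even under full substitutability.

Two questions remain. We have not optimized the dependence on $n$ and $K$ in Theorem 3. We also do not know whether Theorem 5 has a counterpart that keeps DSIC exact and relaxes Efficiency instead.
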